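\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\Q}{\mathcal Q}
\newcommand{\PP}{\mathcal P}
\newcommand{\NN}{\mathcal N}
\newcommand{\E}{\mathcal E}
\newcommand{\KK}{\mathcal K}
\newcommand{\VV}{\mathfrak V}
\newcommand{\ee}{\mathfrak e}
\newcommand{\CC}{\mathbf C}
\newcommand{\DA}{{\mathrm D(A)}}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\newcommand{\rmd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
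\DeclareMathOperator{\re}{Re}

\begin{document}

\title[FTH and ITH optimal control without detectability]{Finite and infinite time-horizon optimal control without detectability: the rate $1/T$ for analytic gradient-like systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Energy-like functionals are minimized over long time-horizons for autonomous ordinary and semilinear parabolic equations, with controls in a closed convex neighborhood of zero in~$\R^M$. The dynamics and the state penalization are assumed to be real analytic and to satisfy an energy inequality, which holds for gradient systems with coercive energy whatever is penalized. The steady states of zero cost are assumed to form a nonempty bounded set and to have stabilizable linearizations. They need not be isolated, nondegenerate, or detectable. For every nonnegative terminal penalization that is Lipschitz on bounded sets, it is shown that the optimal cost with horizon~$T$ converges to the value of an explicitly described infinite time-horizon problem. Where this value is finite, the error is~$O(1/T)$ and the solutions converge along subsequences. If the steady states of zero cost form nondegenerate manifolds, the error is~$L^2/(2T)+o(1/T)$, where~$L$ is a geodesic length in these manifolds. The rate is sharp for the Schl\"ogl equation, and it fails if analyticity, stabilizability, or the energy inequality is dropped.
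\end{abstract}

\maketitle

\section{Introduction}
This manuscript determines the limit of finite time-horizon (FTH) optimal control problems, and the speed at which it is approached, when the cost functional may ignore unstable parts of a nonlinear dynamics. The speed tells us which horizon is needed when an infinite time-horizon (ITH) problem is replaced by a computable one.

Our starting point is the work of Rodrigues~\cite{Rod22}, which carries a result for stable linear systems~\cite[Ch.~III, sect.~6.3]{Lions71} over to unstable and nonlinear ones. In~\cite[Thm.~2.13]{Rod22}, a sequence of FTH solutions is shown to approximate an ITH solution, without a rate. Two of the hypotheses involve the unknown ITH value function: it has to dominate the terminal penalization, and it has to become small somewhere along the FTH solutions~\cite[Assums.~2.9 and~2.10]{Rod22}. That paper ends by relating the second hypothesis to detectability. We ask what happens if neither hypothesis is made.

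We consider autonomous systems~$\dot y+F(y)=Bu$, with running cost~$\frac12|\Q(y)|^2+\frac12|u|^2$ and with zero in the interior of the convex control set. The terminal cost~$\PP\ge0$ is only required to be Lipschitz on bounded sets. We assume that~$F$ and~$\Q$ are real analytic and satisfy an energy inequality. For gradient systems with coercive energy this inequality holds for every~$\Q$, including~$\Q=0$. We also assume that
\[
Z\coloneqq\{e\mid F(e)=0,\ \Q(e)=0\}
\]
is nonempty and bounded, and that the linearization at each of its points is stabilizable. The set~$Z$ may be disconnected, of positive dimension, and singular.

Theorem~\ref{T:main} identifies the limit as an ITH problem in which a constant is charged according to the component of~$Z$ that the state approaches. It gives
\[
|\VV_T(z)-\VV_\infty(z)|\le C/T
\]
for the value functions, for large~$T$, uniformly on bounded sets of initial states with bounded cost. The exponent does not depend on how degenerate~$F$ and~$\Q$ are, although the proof uses a {\L}ojasiewicz inequality whose exponent does. Theorem~\ref{T:second} decides, for each initial state of finite cost, whether the error has exactly the order~$1/T$. For nondegenerate~$Z$ it also gives the coefficient, and shows that this error comes from a slow motion along geodesics of~$Z$.

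In particular, under these assumptions and with~$\PP(0)=0$, the limit is the optimal stabilization problem as soon as~$Z=\{0\}$. Thus, for a gradient system, it is enough that~$\Q$ sees the nonzero steady states. For the Schl\"ogl example in~\cite{Rod22}, where twenty modes are penalized, the spatial mean alone suffices, although the linearization is then not detectable.

Concerning related work, linear-quadratic problems without detectability are well understood in finite dimensions. See~\cite{CallierWillems81,CallierWinkin95} for the Riccati equation and~\cite{PighinSakamoto} for turnpike properties, including a slow drift of unobserved states. For nonlinear problems, approximation by FTH problems is studied in~\cite{CasasKunisch,DellaRossa}. The estimates for receding horizon control in~\cite{KunischPfeiffer,AzmiRod26} rely on detectability. Nonexponential turnpike estimates are known for systems with monotone coordinates~\cite{Trelat} and for some linear oscillating systems~\cite{ZuyevTrelat}.

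For fully actuated systems on compact manifolds, our question is that of the convergence of the Lax--Oleinik semigroup~\cite{Fathi98,NamahRoq99}, and the form of our limit is the one familiar from that theory. Rates have been obtained there from information on the Aubry set, which plays the role of~$Z$. They are exponential for hyperbolic equilibria~\cite{IturriagaSM09}, algebraic for certain degenerate equilibria~\cite{WangYan11}, and of order~$1/T$ for hyperbolic periodic orbits~\cite{ChenZhu}. Here analyticity replaces such information, the state space may be infinite-dimensional, and the controls are finitely many and constrained.

Two tools are borrowed: the finite-dimensional reduction of Simon~\cite{Simon83}, and the idea of tracking slow paths of steady states by feedback, due to Coron and Tr\'elat~\cite{CoronTrelat04}. A loss of the form ``squared length over time'' is also classical in finite-time thermodynamics~\cite{SalamonBerry83}.

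\bigskip\noindent
{\bf Contents and notation.}
Section~\ref{S:ocp} contains the setting and the proofs of the two theorems. Section~\ref{S:assum} discusses the hypotheses, with counterexamples. Applications are given in section~\ref{S:ex}, and section~\ref{S:final} lists what remains open.

We write~$|\cdot|_X$ for the norm of~$X$, and~$DF$ for the derivative of~$F$. The positive constants~$c,C$ may change from line to line. They depend on the system and on the bounds fixed in each statement, but never on the time-horizon. We use the conventions~$\inf\emptyset=+\infty$ and~$\rme^{-\infty}=0$.

\section{Optimal control problems}\label{S:ocp}

\subsection{General setting}
Let~$H$ and~$Y$ be real separable Hilbert spaces, possibly of finite dimension. Let~$A\colon\DA\to H$ be self-adjoint and positive definite, with compact inverse, and let~$V\coloneqq\mathrm D(A^{1/2})$. We consider
\begin{equation}\label{sys}
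\dot y+F(y)=Bu,\qquad F(y)\coloneqq Ay+\NN(y),\qquad u(t)\in\CC,
\end{equation}
where~$B\colon\R^M\to H$ is linear and~$\CC\subseteq\R^M$ is closed and convex, with~$0$ in its interior.

For a bounded interval~$I$ let~$W_I\coloneqq W^{1,2}(I,H)\cap L^2(I,\DA)$; its elements are continuous from~$\overline I$ into~$V$. A \emph{pair} on~$I$ is an element~$(y,u)\in W_I\times L^2(I,\R^M)$ with~$u(t)\in\CC$. On unbounded intervals these properties are required locally. The \emph{defect} of a pair is~$h\coloneqq\dot y+F(y)-Bu$, and a \emph{trajectory} is a pair with~$h=0$. We set
\[
\J_I(y,u)\coloneqq\tfrac12\int_I\bigl(|\Q(y)|_Y^2+|u|^2\bigr)\rmd t .
\]
We write~$\J_I^\PP(y,u)\coloneqq\J_I(y,u)+\PP(y(\sup I))$ if~$\sup I<+\infty$, and~$\J_I^\PP\coloneqq\J_I$ otherwise.

\begin{problem}\label{Pb:FTH}
Given~$z\in V$ and~$0<T<+\infty$, minimize~$\J^\PP_{(0,T)}$ among the trajectories with~$y(0)=z$. The infimum is denoted by~$\VV_T(z)$.
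\end{problem}

The following assumptions are in force throughout section~\ref{S:ocp}.

\begin{assumption}\label{A:reg}
The maps~$\NN\colon V\to H$ and~$\Q\colon V\to Y$ are real analytic. The maps~$\NN$, $D\NN$, $\Q$, and~$\PP\colon V\to[0,+\infty)$ are Lipschitz on bounded sets.
\end{assumption}

\begin{assumption}\label{A:en}
There are~$C_0>0$ and a continuous~$S\colon V\to[0,+\infty)$, bounded on bounded sets and with bounded sublevel sets, such that for all~$a<b$ and~$y\in W_{(a,b)}$,
\[
S(y(b))+\int_a^b|F(y)|_H^2\rmd t\le S(y(a))+C_0\int_a^b\bigl(|\Q(y)|_Y^2+|\dot y+F(y)|_H^2\bigr)\rmd t .
\]
\end{assumption}

\begin{assumption}\label{A:stab}
The set~$Z\coloneqq\{e\in\DA\mid F(e)=0,\ \Q(e)=0\}$ is nonempty and bounded in~$V$. For each~$e\in Z$ there is a bounded linear~$\KK_e\colon H\to\R^M$ such that~$\dot\xi+DF(e)\xi=B\KK_e\xi$ is exponentially stable.
\end{assumption}

\begin{example}\label{Ex:grad}
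Suppose that~$F$ is the gradient in~$H$ of an energy~$E\colon V\to[0,+\infty)$ with bounded sublevel sets. Then
$2\frac{\mathrm d}{\mathrm dt}E(y)=|\dot y+F(y)|_H^2-|\dot y|_H^2-|F(y)|_H^2$.
Hence Assumption~\ref{A:en} holds with~$S=2E$, for every~$\Q$.
\end{example}

\begin{example}
Let~$H=\CC=\R^M$, $F=0$, and~$B=\mathbf 1$. Let~$\Q$ be analytic, with at least one zero and with~$|\Q(y)|_Y\ge c$ for~$|y|\ge R$. Then Assumptions~\ref{A:en} and~\ref{A:stab} hold, with~$S(y)=\max\{|y|-R,0\}$. Here~$\VV_T$ is the Lax--Oleinik solution of~$\partial_T\VV+\frac12|\nabla\VV|^2=\frac12|\Q|_Y^2$ with initial datum~$\PP$.
\end{example}

For a pair we introduce
\[
\rho(y)\coloneqq\bigl(|F(y)|_H^2+|\Q(y)|_Y^2\bigr)^{1/2},\qquad
\ee\coloneqq|\dot y|_H^2+\rho(y)^2+|u|^2,\qquad \E_I\coloneqq\int_I\ee\rmd t .
\]
A pair on~$I$ is \emph{$K$-bounded} if~$\sup_I|y|_V\le K$ and~$\E_I\le K$. By Assumption~\ref{A:en}, every trajectory satisfies
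\begin{equation}\label{energy}
\E_{(a,b)}\le3\bigl(S(y(a))-S(y(b))\bigr)+C\J_{(a,b)}(y,u).
\end{equation}
Therefore a trajectory is~$K$-bounded, with~$K$ depending only on bounds for its initial state and its cost.

\begin{lemma}\label{L:comp}
Let~$K>0$.
\begin{enumerate}
\item[(i)] The set~$Z$ is compact in~$\DA$. On~$\{|y|_V\le K\}$ we have~$\dist_\DA(y,Z)\to0$ as~$\rho(y)\to0$.
\item[(ii)] Given~$\tau,\varepsilon>0$, there is~$\delta>0$ with the following property. For every~$K$-bounded pair on an interval~$I$ of length~$\tau$ with~$\E_I\le\delta$, there is~$e\in Z$ with~$\sup_I|y-e|_V\le\varepsilon$.
\item[(iii)] A sequence of~$K$-bounded trajectories on a bounded interval~$(a,b)$ has a subsequence converging weakly to a trajectory. The states converge in~$V$, uniformly on~$[a',b]$ for every~$a'>a$, and uniformly on~$[a,b]$ if the initial state is fixed.
\end{enumerate}
\end{lemma}

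\begin{proof}
(i) If~$|y_n|_V\le K$ and~$\rho(y_n)\to0$, then~$Ay_n=F(y_n)-\NN(y_n)$ is bounded in~$H$. A subsequence converges in~$V$ and then, by the same identity, in~$\DA$. Its limit lies in~$Z$.

(ii) At some time~$t_0$ we have~$\rho(y(t_0))^2\le\delta/\tau$, so~$y(t_0)$ is close to some~$e\in Z$. Moreover, $\frac{\mathrm d}{\mathrm dt}|y-e|_V^2=2(A(y-e),\dot y)_H$ has~$L^1$-norm at most~$C\delta^{1/2}$.

(iii) We use the variation of constants formula. The terms containing~$y(a)$ and~$\NN(y)$ are relatively compact in the stated sense, by parabolic smoothing and because~$\NN(y)$ is bounded in~$L^\infty((a,b),H)$. The map~$u\mapsto\int_a^t\rme^{-(t-s)A}Bu(s)\rmd s$ is compact from~$L^2$ into~$C([a,b],V)$. Indeed, it is the norm limit of the compact maps obtained by projecting~$B$ onto finitely many eigenvectors of~$A$. We can now pass to the limit in~\eqref{sys}.
\end{proof}

In particular, Problem~\ref{Pb:FTH} has a solution whenever~$\VV_T(z)<+\infty$. In the next lemma, lengths are measured in~$\DA$.

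\begin{lemma}\label{L:geo}
The set~$Z$ has finitely many connected components~$Z_1,\dots,Z_m$. The infimum~$d(e,e')$ of the lengths of the paths in~$Z$ from~$e$ to~$e'$ is finite and continuous on each~$Z_j\times Z_j$. There are~$\alpha\in(0,1)$ and~$C>0$ such that
\begin{equation}\label{loj}
\begin{gathered}
\text{every~$y$ in a~$\DA$-neighborhood of~$Z$ is joined to a point~$\pi(y)\in Z$}\\
\text{by a path of length at most~$C\rho(y)^\alpha$ on which~$\rho\le C\rho(y)$.}
\end{gathered}
\end{equation}
Moreover, $S$ is constant on each~$Z_j$, and~\eqref{loj} implies
\begin{equation}\label{Sest}
|S(y)-S(\pi(y))|\le C\rho(y)^{1+\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Fix~$e\in Z$. Let~$\Pi$ be a spectral projection of~$A$, of finite rank, such that~$D\NN(e)A^{-1}(\mathbf 1-\Pi)$ has norm less than one in~$H$. The map
\[
\Theta\colon\DA\to H,\qquad\Theta(y)\coloneqq\Pi y+(\mathbf 1-\Pi)F(y),
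\]
has an invertible derivative at~$e$, so it is an analytic bi-Lipschitz diffeomorphism near~$e$. For~$x\in\Pi H$ near~$\Pi e$, put~$U(x)\coloneqq\rho(\Theta^{-1}(x))^2$. This is an analytic function of finitely many variables, and~$Z$ coincides near~$e$ with~$\Theta^{-1}(\{U=0\})$.

A compact semianalytic set has finitely many components. Any two points~$x,x'$ of one component are joined, within it, by a path of length at most~$C|x-x'|^\gamma$, for some~$\gamma>0$; see~\cite[sect.~2 and Thm.~6.10]{BM88}. We apply this to the zeros of~$U$ in a small closed ball. Since~$Z$ is compact, the first two assertions follow.

For~$y$ near~$e$, the segment from~$\Theta(y)$ to~$\Pi y$ has length at most~$\rho(y)$. Its preimage has length at most~$C\rho(y)$. On this preimage~$\rho\le C\rho(y)$, because~$\rho$ is locally Lipschitz on~$\DA$. From~$x=\Pi y$ we continue along the flow of~$-\nabla U$. By the {\L}ojasiewicz inequality~\cite{Loj63}, $|\nabla U|\ge cU^{1-\alpha/2}$ near~$\Pi e$, for all small~$\alpha>0$. Hence~$-\frac{\mathrm d}{\mathrm dt}U^{\alpha/2}\ge c|\dot x|$ along the flow. So the flow line has length at most~$CU(\Pi y)^{\alpha/2}$, remains near~$\Pi e$, and ends at a zero of~$U$. A finite covering of~$Z$ gives~\eqref{loj}.

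Let~$\eta\coloneqq\rho(y)>0$. If we run through the path in~\eqref{loj} at constant speed in time~$\eta^{\alpha-1}$, then~$\int(|\dot y|_H^2+\rho^2)\rmd t\le C\eta^{1+\alpha}$. Assumption~\ref{A:en}, applied in both directions, gives~\eqref{Sest}. Running through a path in~$Z$ arbitrarily slowly shows in the same way that~$S$ is constant on~$Z_j$.
\end{proof}

We fix any~$\alpha\in(0,1)$ for which~\eqref{loj} holds, and set
\[
\beta\coloneqq\frac{1+\alpha}{1-\alpha}>1,\qquad
\iota\coloneqq\begin{cases}0,&\text{if $Z$ is finite},\\1,&\text{otherwise}.\end{cases}
\]
We also fix~$r_0>0$ such that the components are at mutual~$V$-distance larger than~$3r_0$. A \emph{stay} of a trajectory is an interval on which~$\dist_V(y,Z_j)\le r_0$, for one index~$j$.

Lemma~\ref{L:comp}(ii), with~$\tau=1$ and~$\varepsilon=r_0$, shows that for a~$K$-bounded trajectory all but at most~$K/\delta$ of the intervals~$(k,k+1)$, with~$k$ an integer, are stays. Hence, for large~$T$,
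\begin{equation}\label{longstay}
\text{every $K$-bounded trajectory on $(0,T)$ has a stay of length at least $cT$.}
\end{equation}
It also shows that a trajectory of finite cost on~$(0,+\infty)$ approaches one component, which we denote by~$Z_{j(y)}$. Let
\[
c_j\coloneqq\inf\{\VV_T(e)\mid e\in Z_j,\ T>0\}.
\]

\begin{problem}\label{Pb:ITH}
Given~$z\in V$, minimize~$\J_{(0,+\infty)}(y,u)+c_{j(y)}$ among the trajectories of finite cost with~$y(0)=z$. The infimum is denoted by~$\VV_\infty(z)$.
\end{problem}

For~$\PP=0$ all the~$c_j$ vanish, and this is the usual ITH problem.

\subsection{Concatenation of trajectories}
No exact controllability is available, so we construct competitors with a small defect and then remove the defect by feedback.

\begin{lemma}\label{L:shadow}
There is~$\kappa>0$ such that for every~$K>0$ there are~$\varepsilon,C>0$ with the following property. Let~$(\bar y,\bar u)$ be a~$K$-bounded pair on~$(0,T)$, $T\le+\infty$, with defect~$|h|_{L^2((0,T),H)}\le\varepsilon$. Then there is a trajectory~$(y,u)$ with~$y(0)=\bar y(0)$ and
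\[
|y(t)-\bar y(t)|_V+|u(t)-\bar u(t)|\le C\omega(t),\qquad
\omega(t)^2\coloneqq\int_0^t\rme^{-2\kappa(t-s)}|h(s)|_H^2\rmd s .
\]
\end{lemma}

\begin{proof}
By smoothing, the stability in Assumption~\ref{A:stab} also holds in~$V$. It persists, with the same feedback, under small changes of~$e$. Since~$Z$ is compact, we can take the~$\KK_e$ uniformly bounded and find~$\tau\ge1$ such that all these closed-loop systems satisfy~$|\xi(\tau)|_V\le\frac14|\xi(0)|_V$. We set~$\kappa\coloneqq(\log2)/(2\tau)$.

Let~$\CC$ contain the ball of radius~$2r$ about zero. Let~$\varepsilon_1\in(0,1)$ be small, and let~$\delta\le\varepsilon_1^2$ be given by Lemma~\ref{L:comp}(ii) for~$(\tau,\varepsilon_1)$. Call~$I_k\coloneqq(k\tau,(k+1)\tau)\cap(0,T)$ good if it has length~$\tau$ and the given pair has~$\E_{I_k}\le\delta$. At most~$K/\delta+1$ of the nonempty intervals are not good.

Write~$w\coloneqq y-\bar y$, and let~$\chi$ be the indicator function of~$\{t\mid|\bar u(t)|\le r\}$. On a good interval we choose~$e\in Z$ with~$\sup_{I_k}|\bar y-e|_V\le\varepsilon_1$ and take~$u\coloneqq\bar u+\chi\KK_ew$. On the other intervals we take~$u\coloneqq\bar u$. As long as~$|w|_V\le\varepsilon_1$, we have~$u(t)\in\CC$, and Gronwall's inequality gives
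\begin{equation}\label{gron}
|w(t)|_V\le C_1\bigl(|w(k\tau)|_V+|h|_{L^2((k\tau,t),H)}\bigr),\qquad t\in I_k,
\end{equation}
with~$C_1\ge1$ independent of~$\varepsilon_1$. On a good interval,
\[
\dot w+DF(e)w-B\KK_ew=-h-(1-\chi)B\KK_ew-\bigl(\NN(\bar y+w)-\NN(\bar y)-D\NN(e)w\bigr).
\]
There the set~$\{\chi=0\}$ has measure at most~$\delta/r^2$. So the last two terms have~$L^2(I_k,H)$-norm at most~$C\varepsilon_1\sup_{I_k}|w|_V$. For small~$\varepsilon_1$, \eqref{gron} then yields
\[
|w((k+1)\tau)|_V\le\tfrac12|w(k\tau)|_V+C|h|_{L^2(I_k,H)}.
\]
We iterate from~$w(0)=0$. Each interval that is not good costs at most an additional factor~$2C_1$. Thus
\[
|w(t)|_V\le C\sum_{i\le k}2^{i-k}|h|_{L^2(I_i\cap(0,t),H)}\le C\omega(t),\qquad t\in I_k,
\]
by the Cauchy--Schwarz inequality. For small~$\varepsilon$ this keeps~$|w|_V<\varepsilon_1$, so the construction extends to all of~$(0,T)$.
\end{proof}

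Let~$\bar\ee$ be the density~$\ee$ of~$(\bar y,\bar u)$. Since~$\Q$ and~$\PP$ are Lipschitz on bounded sets, Lemma~\ref{L:shadow} gives
\begin{equation}\label{costcomp}
\J^\PP_{(0,T)}(y,u)-\J^\PP_{(0,T)}(\bar y,\bar u)
\le C\int_0^T(\omega^2+\omega\,\bar\ee^{1/2})\rmd t+C\omega(T)\le C|h|_{L^2((0,T),H)},
\end{equation}
where~$\omega(+\infty)=0$. The last bound is too weak for the rate~$1/T$. To improve it, we shall place defects only before times at which the trajectory is almost at rest. For a trajectory whose interval ends at~$T\le+\infty$, we say that~$t$ is \emph{$\eta$-quiet} if~$y(t)\in\DA$ and
\[
\rho(y(t))^2+\int_t^T\rme^{-\kappa(s-t)}\ee(s)\rmd s+\rme^{-\kappa(T-t)}\le\eta^2 .
\]

\begin{lemma}\label{L:glue}
Given~$K>0$ and~$n\ge1$, there are~$\eta_*,\ell_*,C>0$ with the following property. Let~$(y^i,u^i)$, $0\le i\le n$, be~$K$-bounded trajectories on bounded intervals~$I_i$, except that we allow~$\sup I_n=+\infty$. For~$1\le i\le n$, let~$p_i$ be the final state of~$y^{i-1}$ and~$q_i$ the initial state of~$y^i$. Suppose that, for some~$\eta_i\in(0,\eta_*]$,
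\begin{itemize}
\item $\rho(p_i)\le\eta_i$, and the initial time of~$(y^i,u^i)$ is~$\eta_i$-quiet;
\item $\pi(p_i)$ and~$\pi(q_i)$ lie in the same component of~$Z$.
\end{itemize}
Then, for all~$\ell_i\ge\ell_*$, there is a trajectory of duration~$\sum|I_i|+\sum\ell_i$, with the same initial state as~$y^0$, whose cost~$\J^\PP$ is at most
\[
\sum_{i<n}\J_{I_i}(y^i,u^i)+\J^\PP_{I_n}(y^n,u^n)+C\sum_{i=1}^n\delta_i,\qquad
\delta_i\coloneqq\eta_i^{1+\alpha}+\ell_i^{-\beta}+\frac{d(\pi(p_i),\pi(q_i))^2}{\ell_i}.
\]
If~$I_n$ is unbounded, this trajectory approaches the same component as~$y^n$.
\end{lemma}

\begin{proof}
Between consecutive trajectories we insert a bridge of duration~$\ell_i$, with zero control. Put~$\sigma_i\coloneqq\min\{\eta_i^{\alpha-1},\ell_i/3\}$. The bridge goes from~$p_i$ to~$\pi(p_i)$ in time~$\sigma_i$, then within~$Z$ to~$\pi(q_i)$ in time~$\ell_i-2\sigma_i$, and then to~$q_i$ in time~$\sigma_i$. We use the paths in~\eqref{loj}, a path in~$Z$ of length at most~$2d(\pi(p_i),\pi(q_i))$, and constant speeds. On the bridge,
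\[
\E\le C\bigl(\eta_i^{2\alpha}/\sigma_i+\eta_i^2\sigma_i+d(\pi(p_i),\pi(q_i))^2/\ell_i\bigr)\le C\delta_i .
\]
Here we used that~$\eta_i\le(3/\ell_i)^{1/(1-\alpha)}$ when~$\sigma_i=\ell_i/3$. The cost of the bridge and the squared norm of its defect are also at most~$C\delta_i$. For small~$\eta_*$ and large~$\ell_*$, Lemma~\ref{L:shadow} applies to the concatenated pair.

We have~$\omega\le\sum\omega_i$, where~$\omega_i$ is formed from the defect of the~$i$th bridge. Let this bridge occupy~$(a,b)$. Then~$\omega_i=0$ before~$a$, and~$\int\omega_i^2+\int_a^b\omega_i\bar\ee^{1/2}\le C\delta_i$. For~$t\ge b$ we have~$\omega_i(t)\le C\delta_i^{1/2}\rme^{-\kappa(t-b)}$. Quietness includes~$\rme^{-\kappa|I_i|}\le\eta_i^2$, so the later pieces contribute little, and
\[
\int_b^T\rme^{-\kappa(t-b)}\bar\ee\rmd t+\rme^{-\kappa(T-b)}\le C\eta_i^2 .
\]
Hence~$\int_b^T\omega_i\bar\ee^{1/2}+\omega_i(T)\le C\delta_i^{1/2}\eta_i\le C\delta_i$. The first inequality in~\eqref{costcomp} gives the cost bound. The last assertion holds because~$\omega(t)\to0$.
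\end{proof}

Long stays contain quiet times. Let~$(a,b)$ be a bounded stay of a~$K$-bounded trajectory, and put
\[
\ell\coloneqq b-a,\qquad G(s)\coloneqq\E_{(a+s,b-s)}.
\]
For~$0<s\le\ell/8$ there are~$\eta$-quiet times
\begin{equation}\label{quiet}
t\in(a+s,a+2s),\quad t'\in(b-3s,b-2s),\qquad\text{with}\quad\eta^2\coloneqq C\bigl(G(s)/s+\rme^{-\kappa s}\bigr).
\end{equation}
To see this, average the expression defining quietness over either interval. The contributions from times before~$b-s$ have mean at most~$(1+\kappa^{-1})G(s)/s$, and the others are at most~$(K+1)\rme^{-\kappa s}$. The same estimate shows that~$t$ and~$t'$ remain~$\eta$-quiet if the trajectory is cut off at any time after~$b$.

We call a~$K$-bounded trajectory \emph{$K$-tight} if
\begin{equation}\label{tight}
\J_{(t,t')}(y,u)\le K\Bigl(\eta^{1+\alpha}+(t'-t)^{-\beta}+\frac{\iota}{t'-t}\Bigr)
\end{equation}
for all~$\eta$-quiet times~$t,t'$ in a common stay with~$\eta\le1/K$ and~$t'-t\ge K$. Solutions of Problems~\ref{Pb:FTH} and~\ref{Pb:ITH} are~$K$-tight, with~$K$ depending only on bounds for the initial state and the cost. Indeed, it suffices to compare them with the trajectory that Lemma~\ref{L:glue} produces when~$(t,t')$ is replaced by a bridge of the same duration.

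\begin{lemma}\label{L:turn}
Given~$K>0$, there are~$s_0,C>0$ such that the following holds for every bounded stay~$(a,b)$ of a~$K$-tight trajectory. For~$s_0\le s\le s'\le\ell/8$, and with~$\eta$ as in~\eqref{quiet},
\begin{align}
G(s)&\le C\bigl(s^{-\beta}+\iota/\ell\bigr),\label{turn}\\
\eta^{1+\alpha}&\le C\bigl(s^{-\beta}+\iota(s\ell)^{-(1+\alpha)/2}\bigr),\label{eta}\\
\int_{a+s}^{a+s'}|\dot y|_H\rmd t+\int_{b-s'}^{b-s}|\dot y|_H\rmd t&\le C\bigl(s^{(1-\beta)/2}+(s'/\ell)^{1/2}\bigr).\label{travel}
\end{align}
\end{lemma}

\begin{proof}
Take~$t,t'$ as in~\eqref{quiet}, so that~$t'-t\ge3\ell/8\ge3s$. Since~$G\le K$, the number~$\eta$ is small if~$s_0$ is large. By Lemma~\ref{L:geo}, $|S(y(t))-S(y(t'))|\le C\eta^{1+\alpha}$. Let~$p\coloneqq(1+\alpha)/2$, and note that~$p/(1-p)=\beta$. From~\eqref{energy}, \eqref{tight}, and Young's inequality,
\[
G(3s)\le\E_{(t,t')}\le C\bigl((G(s)/s)^p+s^{-\beta}+\iota/\ell\bigr)
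\le\tfrac12\,3^{-\beta}G(s)+C\bigl(s^{-\beta}+\iota/\ell\bigr).
\]
Estimate~\eqref{turn} holds for~$s\le3s_0$ because~$G\le K$. With a large enough constant, it then passes from~$s$ to~$3s$. Estimate~\eqref{eta} follows, since~$(\beta+1)p=\beta$. Finally, $\int_{a+\sigma}^{a+2\sigma}|\dot y|_H\rmd t\le(\sigma G(\sigma))^{1/2}$, and the same holds near~$b$. Summing over~$\sigma=2^ks\le s'$ gives~\eqref{travel}.
\end{proof}

\subsection{The limit and the rate}
We can now prove the main result.

\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:reg}--\ref{A:stab} hold.
\begin{enumerate}
\item[(i)] For every~$z\in V$ we have~$\VV_T(z)\to\VV_\infty(z)\in[0,+\infty]$ as~$T\to+\infty$. For every~$K>0$ there are~$T_0,C>0$ such that
\begin{equation}\label{rate}
-C\bigl(T^{-\beta}+\iota T^{-1-\alpha}\bigr)\le\VV_T(z)-\VV_\infty(z)\le C\bigl(T^{-\beta}+\iota T^{-1}\bigr)
\end{equation}
whenever~$T\ge T_0$, $|z|_V\le K$, and~$\min\{\VV_T(z),\VV_\infty(z)\}\le K$. In particular, the error is then at most~$C/T$.
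\item[(ii)] Let~$\VV_\infty(z)<+\infty$, let~$T_k\to+\infty$, and let~$(y_k,u_k)$ solve Problem~\ref{Pb:FTH} with horizon~$T_k$. Then a subsequence converges to a solution of Problem~\ref{Pb:ITH}, strongly in~$W_{(0,r)}\times L^2((0,r),\R^M)$ for every~$r>0$.
\item[(iii)] For every solution of Problem~\ref{Pb:ITH}, the state has finite length in~$H$ and converges in~$V$ to a point of~$Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the lower bound.} Let~$|z|_V\le K$ and~$\VV_T(z)\le K$, and let~$(y,u)$ be optimal. By~\eqref{longstay} it has a stay of length~$\ell\ge cT$ near some~$Z_j$. With~$s=\ell/8$, \eqref{quiet} and~\eqref{eta} give~$\eta$-quiet times~$t,t'$ such that
\begin{equation}\label{mid}
t'-t\ge3cT/8,\qquad\eta^{1+\alpha}\le C\bigl(T^{-\beta}+\iota T^{-1-\alpha}\bigr).
\end{equation}
We apply Lemma~\ref{L:glue} twice, with arbitrarily long bridges. First we join the part on~$(0,t)$ to the constant trajectory at~$\pi(y(t))$. Then we join a constant trajectory at~$\pi(y(t))$ to the part on~$(t,T)$. This gives
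\begin{equation}\label{split}
\VV_\infty(z)\le\J_{(0,t)}(y,u)+c_j+C\eta^{1+\alpha},\qquad
c_j\le\J^\PP_{(t,T)}(y,u)+C\eta^{1+\alpha}.
\end{equation}
Together these give the left inequality in~\eqref{rate}. In particular, $\VV_T(z)\to+\infty$ if~$\VV_\infty(z)=+\infty$.

\emph{Step 2: $\limsup\VV_T(z)\le\VV_\infty(z)$.} Let~$(y,u)$ have finite cost on~$(0,+\infty)$, with~$y(0)=z$ and~$j\coloneqq j(y)$. Let~$\eta>0$ be small. We cut~$(y,u)$ at a large time at which~$\rho(y)\le\eta$. Next we take a trajectory starting in~$Z_j$ with~$\J^\PP\le c_j+\eta$, and let it first rest at its initial state for so long that its initial time is~$\eta$-quiet. Joining the two by bridges of all large durations gives
\[
\limsup_{T\to+\infty}\VV_T(z)\le\J_{(0,+\infty)}(y,u)+c_j+C\eta .
\]
The claim follows.

\emph{Step 3: the upper bound.} Let~$|z|_V\le K$ and~$\VV_T(z)\le K+2$, and take~$t,t'$ as in~\eqref{mid}. We replace~$(t,t')$ by a bridge that is shorter by~$cT/4$. With~$\lambda\coloneqq1-c/4$ we obtain, for large~$T$,
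\begin{equation}\label{shorten}
\VV_{\lambda T}(z)\le\VV_T(z)+C\bigl(T^{-\beta}+\iota T^{-1}\bigr).
\end{equation}
Now let~$\VV_\infty(z)\le K$ and~$T\ge T_0$. By Step~2, $\VV_{\lambda^{-n}T}(z)\le K+1$ for large~$n$. We apply~\eqref{shorten} to the horizons~$\lambda^{-n}T,\dots,\lambda^{-1}T$, in this order. The errors add up to at most~$C(T^{-\beta}+\iota T^{-1})$. This is less than one if~$T_0$ is large, so the bound~$K+2$ holds at every step. Letting~$n\to+\infty$ gives the right inequality in~\eqref{rate}. If one of the two values is at most~$K$, then the other is at most~$K+1$, by Step~1 or by what we have just shown. This proves~(i).

\emph{Step 4: the solutions.} By Lemma~\ref{L:comp}(iii), along a subsequence, $u_k$ converges weakly and~$y_k$ uniformly in~$V$, on bounded intervals, to a trajectory~$(y,u)$ of finite cost. Let~$j\coloneqq j(y)$, and let~$a$ be such that~$\dist_V(y,Z_j)\le r_0/2$ after time~$a$. Fix a large~$s$. For large~$k$, the interval~$(a,a+8s)$ is a stay of~$y_k$. By~\eqref{quiet} it contains an~$\eta$-quiet time after~$a+s$, with~$\eta^2\le C/s$. The second inequality in~\eqref{split}, at that time, gives
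\[
\limsup_{k\to+\infty}\J_{(0,a+s)}(y_k,u_k)\le\VV_\infty(z)-c_j+Cs^{-1/2}.
\]
By weak lower semicontinuity and~$s\to+\infty$, the pair~$(y,u)$ solves Problem~\ref{Pb:ITH}. So~$\VV_\infty(z)-c_j=\J_{(0,+\infty)}(y,u)$, and
\[
\limsup_{k\to+\infty}\tfrac12|u_k-u|^2_{L^2((0,a+s),\R^M)}\le\J_{(a+s,+\infty)}(y,u)+Cs^{-1/2}.
\]
The left side is nondecreasing in~$s$ and the right side tends to zero, so the left side vanishes. Maximal regularity gives the convergence of the states in~$W_{(0,r)}$. This proves~(ii).

Finally, a solution of Problem~\ref{Pb:ITH} is tight and has a stay~$(a,+\infty)$. Letting~$b\to+\infty$ and then~$s'\to+\infty$ in~\eqref{travel} shows that it has finite length in~$H$. Since~$\dist_V(y(t),Z)\to0$ and~$Z$ is compact, it converges in~$V$.
\end{proof}

\subsection{The term of order $1/T$}
A \emph{chain} from~$z$ is a list of trajectories~$(y^i,u^i)$, $0\le i\le n$, with~$n\ge1$, which are bounded in~$V$, have finite cost, and satisfy the following conditions.
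\begin{itemize}
\item The first is defined on~$(0,+\infty)$, with~$y^0(0)=z$. The last is defined on~$(-\infty,0)$, and the others on~$\R$.
\item For~$1\le i\le n$, the limits~$e_i^-\coloneqq y^{i-1}(+\infty)$ and~$e_i^+\coloneqq y^i(-\infty)$ exist in~$V$ and lie in the same component of~$Z$.
\end{itemize}
The cost of a chain is the sum of the costs~$\J^\PP$ of its pieces. The chain is \emph{optimal} if this sum is~$\VV_\infty(z)$. An index~$i$ with~$e_i^-\ne e_i^+$ is a \emph{jump}.

We call~$Z$ \emph{nondegenerate} if each component is a smooth submanifold of~$\DA$, with tangent spaces~$T_eZ=\ker DF(e)\cap\ker D\Q(e)$. Suppose that this is the case. As~$DF(e)$ is Fredholm, $(DF(e),D\Q(e))$ is bounded below on the orthogonal complement of~$T_eZ$ in~$\DA$, uniformly in~$e$. Together with Lemma~\ref{L:comp}(i) and~$|Ay|_H\le\rho(y)+C$, this gives
\begin{equation}\label{MB}
\dist_\DA(y,Z)\le C\rho(y)\qquad\text{for }y\in\DA,\ |y|_V\le K.
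\end{equation}
Hence~\eqref{loj} holds, with straight segments, for every~$\alpha\in(0,1)$. For~$v\in T_eZ$ we define
\begin{equation}\label{metric}
g_e(v)\coloneqq\min\bigl\{|D\Q(e)\xi|_Y^2+|w|^2\bigm|(\xi,w)\in\DA\times\R^M,\ v+DF(e)\xi=Bw\bigr\}.
\end{equation}

This is a Riemannian metric. Indeed, by Assumption~\ref{A:stab}, the map~$(\xi,w)\mapsto DF(e)\xi-Bw$ is onto, with a kernel of dimension~$M$. On this kernel, the quadratic form in~\eqref{metric} vanishes exactly on~$T_eZ\times\{0\}$. So there is a unique minimizer with~$\xi\perp T_eZ$, and it is linear in~$v$ and smooth in~$e$. For positivity, take a curve~$\gamma$ in~$Z$ with~$\gamma(0)=e$ and~$\gamma'(0)=v$. Apply Assumption~\ref{A:en} and~\eqref{Sest} to~$y(t)=\gamma(t/\ell)+\xi/\ell$ on~$(0,\sigma\ell)$. Multiplying by~$\ell/\sigma$, and letting~$\ell\to+\infty$ and then~$\sigma\to0$, we find
\[
|DF(e)\xi|_H^2\le C_0\bigl(|D\Q(e)\xi|_Y^2+|Bw|_H^2\bigr).
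\]
Thus~$|v|_H^2\le Cg_e(v)$. We write~$d_g$ for the Riemannian distance, and set
\[
L(z)\coloneqq\inf\Bigl\{\sum_{i=1}^nd_g(e_i^-,e_i^+)\Bigm|\text{optimal chains from }z\Bigr\}.
\]

\begin{theorem}\label{T:second}
Let Assumptions~\ref{A:reg}--\ref{A:stab} hold, and let~$\VV_\infty(z)<+\infty$. Then optimal chains from~$z$ exist.
\begin{enumerate}
\item[(i)] If some optimal chain has no jump, then~$\VV_T(z)-\VV_\infty(z)=o(1/T)$. Otherwise there are~$c,C>0$ such that~$c/T\le\VV_T(z)-\VV_\infty(z)\le C/T$ for large~$T$.
\item[(ii)] If~$Z$ is nondegenerate, then
\[
\VV_T(z)=\VV_\infty(z)+\frac{L(z)^2}{2T}+o\Bigl(\frac1T\Bigr).
\]
Moreover, every sequence of FTH solutions with~$T_k\to+\infty$ has a subsequence whose suitable time translates converge, as in Lemma~\ref{L:comp}(iii), to the pieces of an optimal chain attaining~$L(z)$. Each jump~$i$ corresponds to a time interval of length~$(d_g(e_i^-,e_i^+)/L(z)+o(1))T_k$. After this interval is rescaled to~$[0,1]$, the states converge uniformly in~$H$ to a minimizing geodesic from~$e_i^-$ to~$e_i^+$.
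\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: pieces of optimal chains are tight.} By~\eqref{energy}, the pieces of a chain are~$K$-bounded for some~$K$. By~\eqref{quiet}, we can cut their infinite ends at far~$\eta$-quiet times, with~$\eta$ as small as we wish. We join them by Lemma~\ref{L:glue}, with bridge durations tending to infinity. Theorem~\ref{T:main}(i) then shows that every chain costs at least~$\VV_\infty(z)$. If the chain is optimal, we may in addition replace an interval~$(t,t')$ as in~\eqref{tight} by one more bridge, which gives~$\J_{(t,t')}\le C\eta^{1+\alpha}$. So its pieces are tight, and Lemma~\ref{L:turn} applies at their infinite ends, with~$\ell\to+\infty$.

\emph{Step 2: upper bounds.} Fix an optimal chain and a small~$\theta>0$. We cut each infinite end at a quiet time given by~\eqref{quiet} with~$s=\theta T$. The cut pieces have total duration at most~$6n\theta T+O(1)$. By~\eqref{eta} and~\eqref{travel}, at each cut~$\eta^{1+\alpha}=O(T^{-\beta})$, and the state is at~$H$-distance~$O(T^{(1-\beta)/2})$ from the corresponding limit~$e_i^\pm$.

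Suppose first that the chain has no jump. We share the remaining time equally among~$n$ bridges. In Lemma~\ref{L:glue} we have~$d(\pi(p_i),\pi(q_i))\to0$, by the continuity of~$d$. Hence~$\VV_T(z)\le\VV_\infty(z)+o(1/T)$. Together with~\eqref{rate}, this proves the first assertion in~(i).

Now let~$Z$ be nondegenerate, and take~$\alpha=2/3$, so that~$\beta=5$. For~$e\in Z$ and bounded~$|y|_V$, interpolation gives~$|y-e|_\DA\le C(\rho(y)+|y-e|_H)$. So each cut point is within~$O(T^{-2})$ of its limit in~$\DA$, and we join the two by a segment in unit time, with zero control.

Let~$D_i\coloneqq d_g(e_i^-,e_i^+)$ and~$\varepsilon>0$. Choose smooth curves~$\gamma_i\colon[0,1]\to Z$ from~$e_i^-$ to~$e_i^+$, constant near the endpoints, with~$\int_0^1g_{\gamma_i}(\gamma_i')\le D_i^2+\varepsilon$. Let~$(\xi_i,w_i)$ be the minimizers in~\eqref{metric} along them. Take~$\lambda_i>0$ with~$\sum\lambda_i<1-6n\theta$, and put~$\ell_i\coloneqq\lambda_iT$. From~$e_i^-$ to~$e_i^+$ we use the pair
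\[
\bar y(t)\coloneqq\gamma_i(t/\ell_i)+\ell_i^{-1}\xi_i(t/\ell_i),\qquad\bar u(t)\coloneqq\ell_i^{-1}w_i(t/\ell_i),\qquad0<t<\ell_i .
\]
Its defect is pointwise~$O(T^{-2})$, and its cost is at most~$(D_i^2+\varepsilon)/(2\ell_i)+O(T^{-2})$. The time left over is spent at rest at~$e_1^-$. The whole pair has a defect of~$L^2$-norm~$O(T^{-3/2})$, so~\eqref{costcomp} gives
\[
\limsup_{T\to+\infty}T\bigl(\VV_T(z)-\VV_\infty(z)\bigr)\le\sum_i\frac{D_i^2+\varepsilon}{2\lambda_i}.
\]
The infimum of the right side over~$\varepsilon$, $\theta$, and the~$\lambda_i$ is~$\frac12(\sum D_i)^2$. So the left side is at most~$\frac12L(z)^2$.

\emph{Step 3: the limit chain.} Let~$(y_k,u_k)$ be FTH solutions with~$T_k\to+\infty$. Only boundedly many unit intervals fail to be stays. So, along a subsequence, there are~$n\ge1$ consecutive disjoint stays~$(a_k^i,b_k^i)$, each near a fixed component, with lengths~$\ell_k^i\to+\infty$ and with a complement in~$(0,T_k)$ of bounded measure.

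By Lemma~\ref{L:comp}(iii), we may assume that the translates of~$(y_k,u_k)$ by~$0,b_k^1,\dots,b_k^{n-1},T_k$ converge to trajectories~$(y^i,u^i)$, $0\le i\le n$. By~\eqref{travel}, these have limits~$e_i^\pm$ at their infinite ends, so they form a chain. By lower semicontinuity its cost is at most~$\lim\VV_{T_k}(z)=\VV_\infty(z)$. Hence it is optimal.

\emph{Step 4: the cost of the jumps.} Fix~$\vartheta\in(1/\beta,1)$. In the~$i$th stay we take the times~$t,t'$ of~\eqref{quiet} with~$s=(\ell_k^i)^\vartheta$, and put~$I_k^i\coloneqq(t,t')$. Then~$|I_k^i|/\ell_k^i\to1$. Since~$(1+1/\beta)(1+\alpha)/2=1$, estimates~\eqref{turn} and~\eqref{eta} give
\begin{equation}\label{drift}
\E_{I_k^i}\le C/\ell_k^i,\qquad\eta^{1+\alpha}=o(1/\ell_k^i).
\end{equation}
By~\eqref{travel}, with a fixed large first parameter and~$s'=3(\ell_k^i)^\vartheta$, we have~$y_k(t)\to e_i^-$ and~$y_k(t')\to e_i^+$ in~$H$. We may assume that~$\ell_k^i\J_{I_k^i}(y_k,u_k)$ converges, say to~$\mu_i$. From~\eqref{energy} and~\eqref{Sest},
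\[
|y_k(t')-y_k(t)|_H^2\le\ell_k^i\E_{I_k^i}\le C\ell_k^i\J_{I_k^i}(y_k,u_k)+o(1).
\]
So~$\mu_i>0$ for every jump~$i$.

Suppose that there are jumps. We remove the intervals~$I_k^i$ for the jumps only, and replace them by bridges whose durations tend to infinity. Lemma~\ref{L:glue}, Theorem~\ref{T:main}(i), and~\eqref{drift} give the first inequality in
\begin{equation}\label{lower}
T_k\bigl(\VV_{T_k}(z)-\VV_\infty(z)\bigr)\ge\sum_{\text{jumps}}\frac{T_k}{\ell_k^i}\bigl(\mu_i-o(1)\bigr)\ge\Bigl(\sum_{\text{jumps}}\mu_i^{1/2}\Bigr)^2-o(1).
\end{equation}
The second is the Cauchy--Schwarz inequality, since~$\sum_i\ell_k^i\le T_k$. If there is no jump, the left side is at least~$-o(1)$, by~\eqref{rate}. As the sequence~$T_k$ was arbitrary, this completes the proof of~(i).

\emph{Step 5: geodesics.} Let~$Z$ be nondegenerate, and let~$i$ be a jump. With~$\ell\coloneqq|I_k^i|$, we set
\[
\gamma_k(\sigma)\coloneqq y_k(t+\sigma\ell),\qquad w_k(\sigma)\coloneqq\ell u_k(t+\sigma\ell),\qquad\sigma\in(0,1).
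\]
Let~$e_k(\sigma)$ be a measurable choice of a point of~$Z$ nearest to~$\gamma_k(\sigma)$ in~$\DA$, and let~$\xi_k\coloneqq\ell(\gamma_k-e_k)$. By~\eqref{drift} and~\eqref{MB}, the sequence~$(\gamma_k',\xi_k,w_k)$ is bounded in~$L^2((0,1),H\times\DA\times\R^M)$. By Lemma~\ref{L:comp}(ii), $\dist_V(\gamma_k,Z)\to0$ uniformly.

So, along a subsequence, $\gamma_k$ converges uniformly in~$H$ to a~$W^{1,2}$ curve~$\gamma$ in~$Z$ from~$e_i^-$ to~$e_i^+$, and~$(\xi_k,w_k)$ converges weakly to some~$(\xi,w)$. The averages of~$D\NN$ and~$D\Q$ over the segments from~$e_k$ to~$\gamma_k$ are uniformly bounded, and converge in measure to~$D\NN(\gamma)$ and~$D\Q(\gamma)$. Hence~$\ell F(\gamma_k)\rightharpoonup DF(\gamma)\xi$ and~$\ell\Q(\gamma_k)\rightharpoonup D\Q(\gamma)\xi$. It follows that~$\gamma'+DF(\gamma)\xi=Bw$, and
\[
\mu_i\ge\tfrac12\int_0^1\bigl(|D\Q(\gamma)\xi|_Y^2+|w|^2\bigr)\rmd\sigma\ge\tfrac12\int_0^1g_\gamma(\gamma')\rmd\sigma\ge\tfrac12d_g(e_i^-,e_i^+)^2 .
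\]
Thus the right side of~\eqref{lower} is at least~$\frac12L(z)^2-o(1)$, and Step~2 gives the expansion. All these inequalities must then be equalities in the limit. So the chain attains~$L(z)$, the curve~$\gamma$ is a minimizing geodesic, and equality in the Cauchy--Schwarz inequality gives~$\ell_k^i/T_k\to d_g(e_i^-,e_i^+)/L(z)$.
\end{proof}

\section{Remarks on the assumptions}\label{S:assum}
We first determine when the limit is a stabilization problem. We then show that the bound~$C/T$ in Theorem~\ref{T:main}(i) can fail if any one of analyticity, stabilizability, and the energy inequality is omitted.

\subsection{Stabilization in the limit}
Let~$\VV^{\rm st}(z)$ be the infimum of~$\J_{(0,+\infty)}$ among the trajectories from~$z$ that converge to zero.

\begin{corollary}\label{C:stab}
Let Assumptions~\ref{A:reg}--\ref{A:stab} hold, with~$Z_1=\{0\}$ and~$\PP(0)=0$. Choose a point~$e_j\in Z_j$ for each~$j\ge2$. Then~$\VV_T(z)\to\VV^{\rm st}(z)$ for all~$z\in V$ if, and only if,
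\begin{equation}\label{crit}
\VV^{\rm st}(e_j)\le c_j\qquad\text{for }2\le j\le m.
\end{equation}
If these inequalities are strict, in particular if~$Z=\{0\}$, then all limits of FTH solutions in Theorem~\ref{T:main}(ii) converge to zero and attain~$\VV^{\rm st}$. For~$\PP=0$, this last property is equivalent to~$Z=\{0\}$.
\end{corollary}

\begin{proof}
Since~$c_1=0$, we have~$\VV_\infty\le\VV^{\rm st}$. The constant trajectory gives~$\VV_\infty(e_j)\le c_j$, so~\eqref{crit} is necessary. Next, let~$(y,u)$ have finite cost, with~$y(0)=z$ and~$j(y)=j\ge2$. Joining it to a stabilizing trajectory from~$e_j$, as in Step~2 of the proof of Theorem~\ref{T:main}, we obtain
\[
\VV^{\rm st}(z)\le\J_{(0,+\infty)}(y,u)+\VV^{\rm st}(e_j).
\]
So~\eqref{crit} is sufficient, and under strict inequalities such a~$(y,u)$ cannot solve Problem~\ref{Pb:ITH}. Finally, if~$\PP=0$, the FTH solution from any~$e\in Z$ is constant.
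\end{proof}

\subsection{Analyticity}
Consider~$\dot y=u$ in~$\R$, with~$\CC=\R$ and~$\PP=0$. Let~$\Q$ be smooth, with~$\Q(0)=0$, $\Q>0$ elsewhere, and~$\Q=1$ for~$|y|\ge2$. All assumptions except analyticity hold, with~$S(y)=|\int_0^y\Q|$. Since~$\frac12(\Q^2+u^2)\ge\Q|\dot y|$, we have~$\VV_\infty(1)\ge\int_0^1\Q$. For the horizon~$T$, we can move from~$1$ to~$1/n$ with speed~$(\Q^2+T^{-2})^{1/2}$ and then rest. This gives
\[
\VV_\infty(1)-\VV_T(1)\ge\int_0^{1/n}\Q(y)\rmd y-\frac1T-\frac T2\Q(1/n)^2 .
\]
We may first fix a smooth minorant of~$\Q$ that is positive except at~$0$ and at the points~$1/n$, and then choose the numbers~$\Q(1/n)>0$ as small as we like. So the convergence can be slower than any prescribed rate. See~\cite{Ni} for a similar phenomenon in the vanishing discount limit.

\subsection{Stabilizability}
Consider~$\dot y_1=u$, $\dot y_2=(\sin y_1)^k$, with~$k\ge3$ odd, $\Q(y)=y$, $\CC=\R$, and~$\PP=0$. Here~$Z=\{0\}$, Assumption~\ref{A:en} holds with~$S(y)=|y|^2$, and only stabilizability fails. A trajectory of finite cost~$\J$ from~$z=(0,\sigma)$ tends to zero and satisfies~$y_1^2\le2\J$. Hence
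$|\sigma|\le\int_0^{+\infty}|y_1|^k\rmd t\le(2\J)^{k/2}$.
On the other hand, resting at~$z$ shows that~$\VV_T(z)\le\sigma^2T/2$. For~$\sigma^{2-2/k}=1/(2T)$ we find~$\VV_\infty(z)-\VV_T(z)\ge cT^{-1/(k-1)}$.

\subsection{The energy inequality}
Without Assumption~\ref{A:en} there is no universal exponent, even for polynomial and fully actuated systems.

\begin{proposition}
For every~$\varepsilon>0$ there are polynomial~$F$ and~$\Q$ on~$\R^5$ which, with~$B=\mathbf 1$, $\CC=\R^5$, and~$\PP=0$, satisfy Assumptions~\ref{A:reg} and~\ref{A:stab} and have the following property. There are a bounded sequence~$z_j$ and horizons~$T_j\to+\infty$ such that~$\VV_{T_j}(z_j)\le1$ and
\[
\lim_{T\to+\infty}\VV_T(z_j)-\VV_{T_j}(z_j)\ge T_j^{-\varepsilon}.
\]
\end{proposition}

\begin{proof}
The limit exists because~$\VV_T$ is nondecreasing in~$T$. We take the state~$(\zeta,w,r)\in\mathbb C\times\mathbb C\times\R$, the penalization~$\Q=r^m$, and the free dynamics
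\[
\dot\zeta=\bigl(\rmi(r^2+f)+1-|\zeta|^2\bigr)\zeta,\qquad\dot w=(\rmi-r)w+f,\qquad\dot r=r^k(f\re w-c_*r),
\]
where~$f\coloneqq1-\re\zeta$. The constants~$c_*$, $k$, and~$m$ are chosen below. The set~$Z$ has two points. We shall start from~$(1,0,r_j)$ and only need to consider controls of small~$L^2$-norm. Then~$|\zeta|-1$ has~$L^2$-norm~$O(|u|_{L^2})$, and its effect can be absorbed in the control as long as~$r^k|w|\le1$. So we may take~$\zeta=\rme^{\rmi\theta}$ and~$f=1-\cos\theta$.

Freeze a small~$r>0$, and let~$\lambda\coloneqq r(2+r^2)^{1/2}$. The equation~$\dot\theta=r^2+f$ has a solution with~$\dot\theta=\lambda^2/(1+r^2-\cos\lambda t)$. Along it,
\[
f=\sum_{n\in\mathbb Z}f_n\rme^{\rmi n\lambda t},\qquad f_0=\lambda-r^2,\qquad f_n=\lambda(1+r^2-\lambda)^{|n|}\quad(n\ne0).
\]
Let~$b$ be the periodic solution of~$\dot b+(\rmi-r)b=-f$. Let~$\mu(r)$ be the mean of~$f\re b$, and let~$\chi$ be the primitive of~$\mu-f\re b$ with zero mean. We regard~$b$ and~$\chi$ as functions of~$(\theta,r)$. The function~$\Psi\coloneqq\re(bw)+\chi$ has derivative~$\mu-f\re w$ along the frozen flow.

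The divisors in the Fourier series of~$b$ and~$\chi$ have modulus at least~$r$, and the change of variable between~$\theta$ and~$\lambda t$ has derivatives bounded by powers of~$1/r$. So~$\Psi$ and its first derivatives are~$O(r^{-k_0})$ on~$\{|w|\le10/r\}$, for some integer~$k_0$. Moreover, as~$r\to0$,
\[
\mu(r)=\sum_{n\in\mathbb Z}\frac{rf_n^2}{r^2+(n\lambda-1)^2}=r\bigl(\Gamma(1/\lambda)+o(1)\bigr),\qquad
\Gamma(x)\coloneqq\sum_{n\in\mathbb Z}\frac{2\rme^{-2}}{1+2(n-x)^2}.
\]
Indeed, the terms with~$|n\lambda-1|>r^{1/2}$ contribute~$o(r)$, and in the others~$f_n^2=(2\rme^{-2}+o(1))r^2$. The periodic function~$\Gamma$ is not constant, by Poisson summation. We take~$c_*$ strictly between its extrema, and~$k\coloneqq k_0+4$.

There are then~$r_j\to0$ such that~$\mu(r)-c_*r\ge cr_j$ on an interval to the left of~$r_j$, and~$\mu(r)-c_*r\le-cr_j$ on an interval to its right. Both intervals have length at least~$cr_j^2$ and lie in~$(r_j/2,2r_j)$. While~$r$ remains in~$(r_j/2,2r_j)$, we have~$|w|\le10/r$, and~$R\coloneqq r+r^k\Psi$ satisfies
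\[
R=r+O(r^4),\qquad\dot R=r^k(\mu(r)-c_*r)+O(r^{k+2})+O(|u|).
\]
To cross either interval away from~$r_j$, we need~$\int(C|u|-cr_j^{k+1})\rmd t\ge cr_j^2$ over the crossing. By Young's inequality this requires~$\int|u|^2\rmd t\ge cr_j^{k+3}$.

Let~$z_j\coloneqq(1,0,r_j)$. Every trajectory from~$z_j$ with less control energy keeps~$r$ in~$(r_j/2,2r_j)$. Therefore~$\lim_T\VV_T(z_j)\ge cr_j^{k+3}$, while the free trajectory gives~$\VV_T(z_j)\le T(2r_j)^{2m}$. It remains to take~$m$ large, $T_j\coloneqq r_j^{k+4-2m}$, and~$j$ large.
\end{proof}

\section{Examples}\label{S:ex}

\subsection{A scalar nonlinear equation}
The example in~\cite[sect.~4.1]{Rod22} is
\[
\dot y=y^{2n-1}+u,\qquad\Q(y)=(2n-1)^{-1/2}y^{2n-1},\qquad\CC=\R,\qquad\PP=0.
\]
Let~$n\ge2$. Although the free solutions blow up, our assumptions hold, with~$S(y)=y^{2n}$ and~$Z=\{0\}$. We can take~$\alpha=1/(2n-1)$, so Theorem~\ref{T:main} gives the rate~$T^{-n/(n-1)}$.

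This rate is exact. As computed in~\cite{Rod22}, $\VV_\infty(z)$ is a positive multiple of~$z^{2n}$, and the ITH state solves~$\dot y_\infty=-cy_\infty^{2n-1}$. Restricting the ITH solution to~$(0,T)$ gives, for~$z\ne0$ and large~$T$,
\[
\VV_\infty(z)-\VV_T(z)\ge\VV_\infty(y_\infty(T))\ge cT^{-n/(n-1)}.
\]
So no exponent larger than one is valid for all systems, even among those with~$Z=\{0\}$.

\subsection{The Schl\"ogl equation with one penalized mode}
In a smooth bounded domain~$\Omega$ of dimension at most three, under homogeneous Neumann conditions, consider
\begin{equation}\label{schlogl}
\partial_ty=\nu\Delta y-(y-\zeta_1)(y-\zeta_2)(y-\zeta_3)+\sum_{j=1}^Mu_j1_{\omega_j},
\end{equation}
with~$\nu>0$ and~$\zeta_2=0$. Let~$\Q$ be any bounded linear operator on~$H^1(\Omega)$, and let~$\CC$ and~$\PP$ be as in section~\ref{S:ocp}.

\medskip\noindent
{\bf Remarks on the assumptions.}
We take~$H=L^2(\Omega)$, $A=-\nu\Delta+\mathbf 1$, and~$V=H^1(\Omega)$. Assumption~\ref{A:reg} holds because~$V\subset L^6(\Omega)$, and Assumption~\ref{A:en} holds by Example~\ref{Ex:grad}. We have~$0\in Z$, and testing the steady equation with its solution bounds~$Z$ in~$V$.

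Each~$DF(e)$ is self-adjoint with compact resolvent. By the Hautus test, stabilizability holds if no eigenfunction with a nonpositive eigenvalue is orthogonal to all the actuators. The derivative of the cubic is bounded below, so such eigenfunctions satisfy~$|\varphi|_V\le C|\varphi|_H$, uniformly in~$e$. Since~$V$ is compactly embedded in~$H$, the test is passed if the~$\omega_j$ form a fine enough partition of~$\Omega$.

In~\cite[sect.~4.3]{Rod22} we have~$\Omega=(0,1)$ and~$\zeta=(-1,0,2)$, and~$\omega_j$ is the interval of length~$\varrho/M$ centered at~$(2j-1)/(2M)$. A function~$\varphi$ orthogonal to these actuators has a zero in each~$\omega_j$, so~$|\varphi'|_H\ge\frac{\pi M}{1+\varrho}|\varphi|_H$. The derivative of the cubic is at least~$-7/3$. Hence Assumption~\ref{A:stab} holds, for every~$\Q$, if
\begin{equation}\label{Mcond}
\nu\pi^2M^2>\tfrac73(1+\varrho)^2 .
\end{equation}
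For the values~$\nu=\varrho=0.1$ used there, this only asks for~$M\ge2$.

\begin{proposition}
Let~$\Omega=(0,1)$, $\zeta=(-1,0,2)$, and~$\Q(y)=\int_0^1y\rmd x$. Then~$Z=\{0\}$, for every~$\nu>0$.
\end{proposition}

\begin{proof}
The nonzero constant steady states have nonzero mean. A nonconstant one satisfies~$\frac\nu2(y')^2+\Phi(y)=h$ for a constant~$h$, where
\[
\Phi(y)\coloneqq y^2+\tfrac13y^3-\tfrac14y^4,\qquad\Phi'(y)=yq(y),\qquad q(y)\coloneqq2+y-y^2 .
\]
It consists of a whole number of monotone arcs between its minimum and its maximum. We have~$\Phi'<0$ at the minimum and~$\Phi'>0$ at the maximum, so the minimum lies in~$(-1,0)$ and the maximum in~$(0,2)$. As~$h<\Phi(-1)<\Phi(1)$, the maximum is less than~$1$.

For~$\sigma\in(0,h)$, let~$y_-(\sigma)\in(-1,0)$ and~$y_+(\sigma)\in(0,1)$ solve~$\Phi=\sigma$. The integral of~$y$ over one arc is
\[
\Bigl(\frac\nu2\Bigr)^{1/2}\int_0^h\Bigl(\frac1{q(y_+(\sigma))}-\frac1{q(y_-(\sigma))}\Bigr)\frac{\mathrm d\sigma}{(h-\sigma)^{1/2}}.
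\]
It is negative, because~$q(y_+)>2>q(y_-)>0$.
\end{proof}

Assume~\eqref{Mcond} and~$\PP(0)=0$. By Corollary~\ref{C:stab}, for every~$z$ with~$\VV^{\rm st}(z)<+\infty$, the FTH problems that penalize only the mean approximate the optimal stabilization problem. For large~$M$ and a large control set, every~$z$ is of this kind~\cite{AKR}. The error in the value is~$o(1/T)$. It decays faster than every power of~$1/T$ if~$\nu\pi^2k^2\ne2$ for all~$k\ge1$, because~$Z$ is then nondegenerate. On the other hand, all the modes~$\cos(k\pi x)$ with~$0<\nu\pi^2k^2<2$ are unstable and lie in the kernel of~$\Q$. Their number tends to infinity as~$\nu\to0$.

\subsection{The Schl\"ogl equation in a disc}
Finally, we show that the order~$1/T$ occurs with quadratic costs, however many modes are penalized. Let~$\Omega$ be the unit disc and~$\zeta=(-1,0,1)$. Let~$\Q$ be the orthogonal projection onto the first~$N$ Neumann eigenfunctions. Choose an integer~$k$ larger than all the angular frequencies in these eigenfunctions. Let~$X$ be the space of the functions in~$V$ that are odd and~$2\pi/k$-periodic in the angle.

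For small~$\nu$, the energy~$E$ of~\eqref{schlogl} has a minimizer~$e'\ne0$ on~$X$. By symmetry, $e'$ is a steady state, and all its rotations lie in~$Z$. Let~$z\notin\R e'$ be one of them. We take actuators satisfying Assumption~\ref{A:stab}, and
\[
\PP(y)\coloneqq\dist_H(y,\R e')^2 .
\]
Since~$z$ and~$e'$ lie in the same component, $\VV_\infty(z)=0$.

An optimal chain from~$z$ therefore uses no control, and it ends at a point of~$\R e'\subset X$. At that point~$E\ge E(e')=E(z)$. But~$E$ is constant on the components of~$Z$, and it decreases strictly along nonconstant free trajectories. So all the pieces are constant. As~$z\notin\R e'$, the chain has a jump. By Theorem~\ref{T:second}(i),
\[
c/T\le\VV_T(z)-\VV_\infty(z)\le C/T\qquad\text{for large }T.
\]

\section{Concluding remarks}\label{S:final}
Under Assumptions~\ref{A:reg}--\ref{A:stab}, the FTH values converge without any detectability condition. The penalizations determine the limit through the set~$Z$ and the finitely many constants~$c_j$. An error of order~$1/T$ occurs exactly when every optimal chain has to move within~$Z$.

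Some questions are not settled here. For degenerate~$Z$ we have characterized when the error has order~$1/T$, but in that case we have not shown that~$T(\VV_T-\VV_\infty)$ converges. The rates concern the values; for the solutions we have proved convergence along subsequences, and hence of the whole family when Problem~\ref{Pb:ITH} has a unique solution. Finally, the arguments use that the system is autonomous, so they do not cover the time-dependent systems allowed in~\cite{Rod22}.

\end{document}
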